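# A short proof of strong duality for sequences of Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burachik (2017) gave conditions under which the dual values of a sequence of Lagrangians converge to the optimal value of a nonconvex problem in a metric space. The conditions impose penalty, compactness and monotonicity properties on the limit inferior of the sequence, together with an upper bound at feasible points. We give a direct proof of a few lines, which does not need lower semicontinuity of the objective. The original theorem also claims that the limit inferior of the dual values equals the primal value when the upper bound is imposed only on the limiting Lagrangian. We show by example that this claim is false, and prove two corrected forms of it. All the other assertions of the theorem are proved as stated.

**Contents**

1. Introduction
2. Definitions, assumptions and duality results
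3. Problems with equality constraints
4. Conclusions

References

## 1 Introduction

Let $X_0$ be a closed subset of a metric space $(X,d)$, and let $f_0:X\to\mathbb R\cup\{+\infty\}$. The primal problem is

$$
(P)\qquad \text{minimize } f_0(x)\ \text{ subject to } x\in X_0 .
$$

Its optimal value $M_P:=\inf_{X_0}f_0$ is assumed throughout to satisfy $M_P<+\infty$.

A method that updates its Lagrangian at every iteration works with a sequence $\{L_k\}$ of Lagrangians, and so with a sequence $\{M_{D_k}\}$ of dual values. One wants to know when these values approach $M_P$. The main theorem of Burachik [1, Corollary 17] answers this question under assumptions placed mostly on $L:=\liminf_k L_k$. We recall them in Section 2.

That theorem builds on the work of Burachik and Rubinov [3] for one Lagrangian, and of Burachik and Yang [4] for a family of perturbations. Our attributions to these two papers follow the account in [1]. In other settings, Rubinov, Huang and Yang [6] characterize zero duality gap by lower semicontinuity of the perturbation function. Burachik, Kaya and Price [2] prove asymptotic duality for smooth minorants of the weighted $\ell_1$ penalty, and Deride and Royset [5] study convergence of dual functions through epi-convergence. None of these results is used below.

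The only earlier proof of the theorem known to us is the one in [1]. Besides weak duality, it consists of three arguments by contradiction. The first extracts a convergent subsequence and uses lower semicontinuity of $f_0$ [1, Lemma 13]. The second bounds the values $M_{D_k}$ from below [1, Proposition 16], and the third does the same for the dual value of $L$.

We keep one idea from that proof: treat points near $X_0$ and points far from $X_0$ with separate multipliers, and then dominate both by a third. The simplification comes from two observations.

- The compact level set supplied by the assumptions is disjoint from $X_0$, so it lies at positive distance from $X_0$. This removes the sequences and the semicontinuity hypothesis.
- The third multiplier bounds all the dual values at once. This removes the other two contradictions, and gives $M_{D_k}\geqslant M_P$ for every large $k$ rather than only in the limit.

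One assertion of the original theorem cannot be proved. Part (i) of [1, Corollary 17] includes the equality $\liminf_k M_{D_k}=M_P$, and Example 6 below satisfies all its hypotheses but violates this equality. The equality does hold under a uniform bound along a subsequence (Theorem 4(i)). Under the original hypotheses, it holds once the limit inferior is taken before the supremum over multipliers (Corollary 7).

Section 2 contains the proof, the example and the corrections. Section 3 derives the two applications in [1], which the error does not affect. Section 4 concludes.

## 2 Definitions, assumptions and duality results

### 2.1 The dual problems

Let $\Lambda$ be a nonempty set, and let $L_k:X\times\Lambda\to\mathbb R\cup\{+\infty\}$ for $k\in\mathbb N=\{1,2,\dots\}$.

**Definition 1.** The *limiting Lagrangian* is $L(x,\lambda):=\liminf_k L_k(x,\lambda)$. The *dual functions* and *dual values* are

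$$
q_k(\lambda):=\inf_{x\in X}L_k(x,\lambda),\qquad M_{D_k}:=\sup_{\lambda\in\Lambda}q_k(\lambda),
$$

$$
q(\lambda):=\inf_{x\in X}L(x,\lambda),\qquad M_D:=\sup_{\lambda\in\Lambda}q(\lambda).
$$

Infinite values are allowed, and $\inf\emptyset=+\infty$. For $\delta>0$ we write $X(\delta):=\{x\in X: d(x,X_0)<\delta\}$.

### 2.2 Weak duality

**Definition 2** ([1, Definition 3]). Condition $H_0(L)$ means that $L(x,\lambda)\leqslant f_0(x)$ on $X_0\times\Lambda$. Condition $H_0(L_k)$ means that there are $k_0\in\mathbb N$ and a sequence $0\leqslant r_k\downarrow0$ such that, for every $k\geqslant k_0$,

$$
L_k(x,\lambda)\leqslant f_0(x)+r_k\quad\text{for all }(x,\lambda)\in X_0\times\Lambda. \tag{1}
$$

Taking the infimum over $x\in X_0$ and then the supremum over $\lambda$ gives the usual weak duality bounds:

$$
H_0(L)\ \Longrightarrow\ M_D\leqslant M_P,\qquad\qquad (1)\ \Longrightarrow\ M_{D_k}\leqslant M_P+r_k. \tag{2}
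$$

### 2.3 The basic assumptions

The following are the hypotheses of [1, Corollary 17] common to both of its parts, except that lower semicontinuity of $f_0$ is omitted.

**Definition 3.** The *basic assumptions* hold for a set $\Lambda_0\subset\Lambda$ if these five conditions are satisfied.

- $H_1$: For all real $\alpha<M_P$ and all $\delta>0$, we have $\sup_{\lambda\in\Lambda_0}\inf_{x\notin X(\delta)}L(x,\lambda)>\alpha$.
- $H_2$: For every real $\alpha<M_P$ there are $r>0$ and $\lambda\in\Lambda_0$ such that $\{x\in X(r):L(x,\lambda)\leqslant\alpha\}$ is compact.
- $H_3$: $f_0(x)\leqslant L(x,\lambda)$ on $X\times\Lambda_0$.
- *Directedness*: For all $\lambda_1,\lambda_2\in\Lambda_0$ there is $\lambda_3\in\Lambda_0$ with $L(\cdot,\lambda_3)\geqslant\max\{L(\cdot,\lambda_1),L(\cdot,\lambda_2)\}$ on $X$.
- *Minorization*: There is $l_0\in\mathbb N$ such that $L\leqslant L_k$ on $X\times\Lambda_0$ for all $k\geqslant l_0$.

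### 2.4 Strong duality

**Theorem 4.** *Under the basic assumptions,*

$$
M_P\leqslant M_D\qquad\text{and}\qquad M_P\leqslant M_{D_k}\ \text{ for all }k\geqslant l_0. \tag{3}
$$

*Moreover, the following hold.*

*(i) If $H_0(L)$ holds, then $M_D=M_P\leqslant\liminf_k M_{D_k}$. The last inequality is an equality if, for some sequence $0\leqslant r_k\downarrow0$, (1) holds for infinitely many $k$.*

*(ii) If $H_0(L_k)$ holds, then $\lim_k M_{D_k}=M_D=M_P$.*

**Proof:** Fix a real $\alpha<M_P$. By $H_2$, there are $r>0$ and $\lambda_1\in\Lambda_0$ such that

$$
K:=\{x\in X(r):L(x,\lambda_1)\leqslant\alpha\}
$$

is compact. By $H_3$, we have $L(\cdot,\lambda_1)\geqslant f_0>\alpha$ on $X_0$. Thus the compact set $K$ misses the closed set $X_0$, and therefore misses $X(\delta)$ for some $\delta\in(0,r]$. In other words, $L(\cdot,\lambda_1)>\alpha$ on $X(\delta)$.

By $H_1$, some $\lambda_2\in\Lambda_0$ satisfies $L(\cdot,\lambda_2)>\alpha$ outside $X(\delta)$. Directedness then gives $\lambda_3\in\Lambda_0$ with $L(\cdot,\lambda_3)>\alpha$ on all of $X$. By minorization,

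$$
\alpha\leqslant q(\lambda_3)\leqslant q_k(\lambda_3)\quad\text{for all }k\geqslant l_0. \tag{4}
$$

Since $\alpha<M_P$ was arbitrary, (3) follows. (It is trivial if $M_P=-\infty$.)

Parts (i) and (ii) follow by combining (3) with (2). For (ii), note that taking the limit inferior in (1) gives $H_0(L)$. ♠

**Remark 5.** The proof uses $H_3$ only at points of $X_0$. It also gives the estimate $M_P\leqslant M_{D_k}\leqslant M_P+r_k$ for every $k\geqslant l_0$ at which (1) holds.

### 2.5 The role of the upper bound

Part (i) of [1, Corollary 17] asserts that $\liminf_k M_{D_k}=M_P$ when $f_0$ is lower semicontinuous, the basic assumptions hold and $H_0(L)$ holds. The next example refutes this.

**Example 6.** Take $X=\mathbb R$, $X_0=\{0\}$, $f_0\equiv0$, $\Lambda=\Lambda_0=[0,\infty)$ and

$$
L_k(x,\lambda):=\lambda|x|+\min\{1,\lambda/k\}.
$$

Then $M_P=0$ and $L(x,\lambda)=\lambda|x|\leqslant L_k(x,\lambda)$, so minorization holds. Since $L\geqslant0$, conditions $H_1$ and $H_3$ hold. The set in $H_2$ is empty for every $\alpha<0$, hence compact. Directedness holds because $L$ is nondecreasing in $\lambda$, and $H_0(L)$ holds because $L(0,\lambda)=0$. However, $q_k(\lambda)=\min\{1,\lambda/k\}$, so

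$$
M_{D_k}=1\ \text{ for every }k,\qquad\text{while}\qquad M_D=M_P=0 .
$$

The standard smoothing $L_k(x,\lambda)=\lambda\sqrt{x^2+k^{-2}}$ has the same limit $L$ and satisfies the same hypotheses. It gives $M_{D_k}=+\infty$ for every $k$.

The error enters through [1, Remark 4], which derives (1) along a subsequence from $H_0(L)$. That subsequence depends on $(x,\lambda)$, whereas [1, Proposition 5(i)] needs one subsequence for all $(x,\lambda)$. The extra condition in Theorem 4(i) supplies this uniformity.

Without any extra condition, the assertion becomes true when the supremum and the limit inferior are interchanged.

**Corollary 7.** *If the basic assumptions and $H_0(L)$ hold, then*

$$
M_D=\sup_{\lambda\in\Lambda}\ \liminf_k q_k(\lambda)=M_P .
$$

**Proof:** For all $x$ and $\lambda$ we have $q_k(\lambda)\leqslant L_k(x,\lambda)$. Hence $\liminf_k q_k(\lambda)\leqslant q(\lambda)\leqslant M_D=M_P$. Conversely, (4) shows that the supremum is at least every $\alpha<M_P$. ♠

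## 3 Problems with equality constraints

We now recover [1, Corollaries 24 and 30]. Let $X=\mathbb R^n$ and $X_0=\{x:h(x)=0\}$, where $h:\mathbb R^n\to\mathbb R^m$ is continuous. Assume the global error bound

$$
d(x,X_0)\leqslant\gamma\|h(x)\|\quad\text{for all }x\in\mathbb R^n, \tag{5}
$$

for some $\gamma>0$. Let $\sigma:\mathbb R^m\to[0,+\infty]$ vanish exactly at $0$, and let $F_k:\mathbb R^m\times\mathbb R^m\to\mathbb R$ satisfy $F_k(0,\cdot)=F_k(\cdot,0)=0$. Put $\Lambda=\mathbb R^m\times[0,\infty)$ and $\Lambda_0=\{0\}\times\mathbb N$. With the convention $0\cdot\infty=0$, both sequences in [1] have the form

$$
L_k(x,(u,c))=f_0(x)+F_k(u,h(x))+c\,p_k(x), \tag{6}
$$

where the functions $p_k\geqslant0$ vanish on $X_0$ and decrease pointwise to a function $p$.

For any such sequence, $L(x,(0,j))=f_0(x)+j\,p(x)$ for $j\in\mathbb N$. So $H_3$, directedness and minorization with $l_0=1$ all hold, and (1) holds with $r_k=0$. By Theorem 4 and Remark 5, conditions $H_1$ and $H_2$ therefore imply

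$$
M_{D_k}=M_D=M_P\quad\text{for every }k. \tag{7}
$$

As in [1], we assume $H_2$ and verify $H_1$.

**Corollary 8.** *In this setting, let $p_k=\sigma\circ h$. Suppose that $f_0$ is bounded below, that $c_t:=\inf_{\|z\|\geqslant t}\sigma(z)>0$ for every $t>0$, and that $H_2$ holds. Then (7) holds.*

**Proof:** Outside $X(\delta)$, (5) gives $L(x,(0,j))\geqslant\inf_X f_0+j\,c_{\delta/\gamma}$. This bound tends to $+\infty$ with $j$, which proves $H_1$. ♠

### 3.1 Objectives that are unbounded below

Fix $\hat x\in X_0$. Let $\sigma_k$ equal $\sigma$ on the closed ball of radius $k$ about $0$, and $+\infty$ elsewhere.

**Corollary 9.** *In the same setting, let $p_k(x)=\|x-\hat x\|\,\sigma_k(h(x))$. Suppose that $f_0$ is lower semicontinuous with $\liminf_{\|x\|\to\infty}f_0(x)/\|x\|>-\infty$, that $\sigma\geqslant a\|\cdot\|$ for some $a>0$, and that $H_2$ holds. Then (7) holds.*

**Proof:** Here $p(x)=\|x-\hat x\|\,\sigma(h(x))$. Being lower semicontinuous, $f_0$ is bounded below on balls. Together with the growth condition, this gives $C\geqslant0$ such that $f_0(x)\geqslant-C(1+\|x-\hat x\|)$ for all $x$. Outside $X(\delta)$ we have $\|x-\hat x\|\geqslant\delta$ and, by (5), $\sigma(h(x))\geqslant a\delta/\gamma$. For such $x$ and for $j\geqslant C\gamma/(a\delta)$,

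$$
L(x,(0,j))\geqslant-C+\Big(\frac{ja\delta}{\gamma}-C\Big)\|x-\hat x\|\geqslant-C+\Big(\frac{ja\delta}{\gamma}-C\Big)\delta .
$$

This bound tends to $+\infty$ with $j$, which proves $H_1$. ♠

## 4 Conclusions

Under the basic assumptions, each level below $M_P$ admits one multiplier that bounds $L$, and every $L_k$ with $k\geqslant l_0$, from below by that level. Finding it requires only that a compact set disjoint from a closed set be at positive distance from it. Convergence of the dual values then follows from weak duality, provided that the upper bound at feasible points is uniform as in $H_0(L_k)$. Example 6 shows that a bound on the limiting Lagrangian alone is not enough.
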